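\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{condi}{Condition}
\newtheorem{rema}{Remark}
\newtheorem{coro}{Corollary}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Conjugate Product-Form Distributions\\ Are Branching Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability distribution on full rooted trees of Nakahara, Saito, Kamatsuka, and Matsushima is a product of local probabilities, and it is closed under Bayesian updating with likelihoods of the same product form. The known proofs of this closure use the recursive structure of the trees. In this paper, we ask whether that structure is necessary, and we prove that it is. We consider any countable set of objects whose probabilities are monomials in finitely many categorical parameters. We assume no tree, no order of generation, and no bound on the size of the objects. If such a family is conjugate, then its sufficient statistic is distributed as that of a multitype Galton--Watson forest, whose offspring numbers are given by an explicit formula. It suffices to assume conjugacy for one prior and for weak penalties on the number of nodes of each type. This is a converse to the renormalization theorem for probabilistic context-free grammars, recursive grammars included. As an application, we determine all adaptive plans for sampling from finitely many exponential families under which the stopped model is not curved.
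\end{abstract}

\section{Introduction}
\subsection{Objective of this study}
In this paper, we prove a converse to the conjugacy theorem for distributions on full rooted trees. Nakahara et al.\ \cite{NSKM} give each full rooted subtree $\tau$ of a perfect $k$-ary base tree the probability
\begin{align}
p(\tau)=\prod_{v\in\mathcal{I}_\tau}\alpha_v\prod_{v\in\mathcal{L}_\tau}(1-\alpha_v), \label{source}
\end{align}
where $\mathcal{I}_\tau$ and $\mathcal{L}_\tau$ are the sets of its inner nodes and leaf nodes. Two facts make (\ref{source}) useful. First, it sums to one without a normalizing constant \cite[Theorem 1]{NSKM}, which is why independent beta priors on the $\alpha_v$ are conjugate. Second, if the likelihood is also a product over the inner nodes and leaf nodes, then the posterior again has the form (\ref{source}) \cite[Theorem 7]{NSKM}.

Neither fact needs a tree for its statement. Both make sense for any collection of objects, once we know which factors belong to which object. One may therefore hope for other conjugate priors, in which the expansion of one branch depends on what happened in another, or in which there is no root at all. We ask which collections have both properties.

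The first property alone is weak. Every terminating coin-tossing procedure has it, and so do some families that no such procedure generates. We show that the two properties together force the family to be a branching process, up to a randomization that does not involve the parameters. Hence, the recursive functions of \cite{NSKM} are a consequence of conjugacy, as well as a means of proving it.

We allow nodes to share parameters and objects to be arbitrarily large. This covers infinite base trees and recursive grammars, and it is the source of the difficulty. Node types may regenerate one another, so there is no deepest type from which to start an induction. Even the existence of a root has to be proved. We obtain it from the duality theorem for the assignment problem.

\subsection{Examples of applications}
The same closure property appears in several fields. In text compression, it underlies Bayes codes on context trees \cite{MH}, which are closely related to context-tree weighting \cite{CTW,BCT}. Paulichen and Freguglia \cite{PF} showed that priors given by node weights on a fixed base tree coincide with branching priors. In computational linguistics, Chi \cite{Chi} and Abney et al.\ \cite{AMP} proved that a weighted context-free grammar of finite total weight can be renormalized to a probabilistic one (see also \cite{SJ}). These studies start from the recursive structure and deduce the closure.

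In algebraic statistics, the question has been studied for finite sequential procedures, which are called staged trees. Duarte and G\"orgen \cite{DG} showed that a staged tree model is toric exactly when its subtrees satisfy certain polynomial identities, called balance. G\"orgen et al.\ \cite{GMN} derived a normal form for balanced trees, and Davies et al.\ \cite{DDPS} gave a criterion for multinomial staged trees to be log-linear. These are the closest results that we know. They assume that a tree generating the model is given and that it is finite. We remove both assumptions, and our main contribution is the unbounded case.

In sequential analysis, the closure means that the stopped model is a non-curved exponential family, which permits efficient estimation. DeGroot \cite{DeGroot} and Bhat and Kulkarni \cite{BK} studied efficient plans for one binomial and one multinomial population, respectively. Stefanov \cite{Stefanov} constructed stopping times that remove the curvature for several Markov models. We are not aware of a classification for several populations with adaptive allocation. Theorem \ref{plans} provides one for arbitrary exponential families.

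\subsection{Organization of this paper}
Section \ref{sec-not} fixes the notation. Section \ref{sec-def} defines the families and proves the characterization. Section \ref{sec-prop} derives its consequences for posterior calculation, parameter sharing, and sampling plans. Section \ref{sec-disc} discusses its scope, Section \ref{sec-future} lists open problems, and Section \ref{sec-conc} concludes.

\section{Notations used for product-form families}\label{sec-not}
Let $\mathbb{N}=\{0,1,\dots\}$. Let $\cV$ be a nonempty finite set of \emph{types}. Each type $v$ has a nonempty finite set $\cE_v$ of \emph{outcomes}. These sets are disjoint, and $\cE$ denotes their union. For $W\subset\cV$, let $\cE_W\coloneqq\bigcup_{v\in W}\cE_v$. We write $\chi_A\in\mathbb{R}^{\cE}$ for the indicator vector of $A\subset\cE$, and we put $1_v\coloneqq\chi_{\cE_v}$ and $1_W\coloneqq\chi_{\cE_W}$. For $n\in\mathbb{N}^{\cE}$, let $d_v(n)\coloneqq 1_v\cdot n$ and $d_W(n)\coloneqq 1_W\cdot n$.

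Products, inequalities, $\exp$, and $\log$ of vectors are taken componentwise. We write $w^n\coloneqq\prod_e w_e^{n_e}$, with $0^0=1$. For a scalar $t$ and a vector $\omega$, $t^\omega$ denotes the vector $(t^{\omega_e})_{e\in\cE}$.

Let $\Theta$ be the set of positive vectors $\theta$ with $\sum_{e\in\cE_v}\theta_e=1$ for all $v$, and let $\overline\Theta$ be its closure. Its dimension is $|\cE|-|\cV|$. We define $J_\theta:\mathbb{R}^{\cE}\to\mathbb{R}^{\cV}$ by
\begin{align}
(J_\theta y)_v\coloneqq\sum_{e\in\cE_v}\theta_e y_e .
\end{align}
The tangent space of $\log\Theta$ at $\log\theta$ is $\ker J_\theta$.

\section{Definition and characterization of conjugate product-form families}\label{sec-def}

\begin{defi}\label{def-family}
Let $\cT$ be a finite or countable set. Suppose that each $\tau\in\cT$ has a count vector $n(\tau)\in\mathbb{N}^{\cE}$ and a weight $c(\tau)>0$. We put
\begin{align}
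p(\tau|\theta)\coloneqq c(\tau)\theta^{n(\tau)},\quad
Z(w)\coloneqq\sum_{\tau\in\cT}c(\tau)w^{n(\tau)} .
\end{align}
We call this a \emph{product-form family} if $Z=1$ on a nonempty open subset $U$ of $\Theta$, and every type $v$ has $d_v(n(\tau))>0$ for some $\tau$.
\end{defi}

Let $\cS\coloneqq\{n(\tau)\mid\tau\in\cT\}$. Let $\cR$ be the linear space of all $r\in\mathbb{R}^{\cE}$ for which $r\cdot n$ is constant on $\cS$, and let $\gamma(r)$ be that constant. Then,
\begin{align}
Z(w\exp r)=\exp(\gamma(r))Z(w),\qquad r\in\cR. \label{scaling}
\end{align}

\begin{exam}
In (\ref{source}), the types are the inner nodes of the base tree. Type $v$ has the outcomes $(v,1)$ and $(v,0)$, with probabilities $\alpha_v$ and $1-\alpha_v$, and $c\equiv1$.
\end{exam}

\begin{exam}\label{noroot}
Write $\bar\alpha_i=1-\alpha_i$. The five monomials
\begin{align*}
\alpha_1\alpha_2\alpha_3,\quad \bar\alpha_1\bar\alpha_2\bar\alpha_3,\quad
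\alpha_1\bar\alpha_2,\quad \alpha_2\bar\alpha_3,\quad \alpha_3\bar\alpha_1
\end{align*}
sum to one. No type appears in all of them. Hence, no coin can be tossed first, and this product-form family has no root.
\end{exam}

The likelihoods in \cite[Condition 3]{NSKM} have the form $g^{n(\tau)}$ for a vector $g$ that depends on the data. We consider two versions of conjugacy for them.

\begin{condi}\label{full}
For all $\theta\in U$ and $g\in(0,1]^{\cE}$, the distribution proportional to $g^{n(\tau)}p(\tau|\theta)$ equals $p(\tau|\theta')$ for some $\theta'\in\Theta$.
\end{condi}

\begin{condi}\label{weak}
There is one $\theta\in U$ with the following property. For each type $v$, there are numbers $t<1$ arbitrarily close to $1$ for which the distribution proportional to $t^{d_v(n(\tau))}p(\tau|\theta)$ equals $p(\tau|\theta')$ for some $\theta'\in\Theta$.
\end{condi}

\begin{defi}
A \emph{branching rule} consists of numbers $s_v\in\mathbb{N}$ and $m_{e,v}\in\mathbb{N}$ for $v\in\cV$ and $e\in\cE$. Its \emph{forests} are the finite forests with $s_v$ roots of type $v$, in which each node of type $u$ is labeled by some $e\in\cE_u$ and has $m_{e,v}$ children of type $v$. Roots and children are listed in a fixed order.
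\end{defi}

The count vector $n$ of a forest records how often each label is used. It satisfies
\begin{align}
d_v(n)=s_v+\sum_{e\in\cE}m_{e,v}n_e,\qquad v\in\cV. \label{balance}
\end{align}
Let $\phi_v(w)$ be the sum of $w^n$ over the finite trees whose root has type $v$. Then,
\begin{align}
\phi_u(w)=\sum_{e\in\cE_u}w_e\prod_{v\in\cV}\phi_v(w)^{m_{e,v}}, \label{phi}
\end{align}
and the generating function of the forests is $\prod_v\phi_v^{s_v}$. Drawing the labels independently according to $\theta$ gives a multitype Galton--Watson process, or equivalently the derivation process of a probabilistic context-free grammar. Its mean matrix $Q(\theta)$ has the entries $Q_{vu}\coloneqq\sum_{e\in\cE_u}\theta_e m_{e,v}$.

\begin{theo}\label{main}
For a product-form family, the following are equivalent.
\begin{itemize}
\item[(a)] Condition \ref{full} holds.
\item[(b)] Condition \ref{weak} holds.
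\item[(c)] $\dim\cR=|\cV|$, i.e., the affine hull of $\cS$ has the same dimension as $\Theta$.
\item[(d)] For some branching rule, $Z=\prod_v\phi_v^{s_v}$ as power series.
\end{itemize}
In this case, (d) holds for the rule
\begin{align}
s_v&=\min_{n\in\cS}d_v(n), \label{s}\\
m_{e,v}&=\min_{\substack{n\in\cS\\ n_e>0}}d_v(n)-\min_{\substack{n\in\cS\\ d_u(n)>0}}d_v(n),\quad e\in\cE_u, \label{m}
\end{align}
and its matrix $Q(\theta)$ has spectral radius less than $1$ for all $\theta\in U$.
\end{theo}

\begin{rema}
Statement (d) says that $n(\tau)$ has the same distribution as the count vector of the random forest. The distribution of $\tau$ given $n(\tau)$ does not depend on $\theta$, and conjugacy imposes nothing on it. If $c\equiv1$, then (d) gives a bijection between $\cT$ and the forests that preserves count vectors. In every case $s\neq0$, so some type appears in all objects, in contrast to Example \ref{noroot}.
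\end{rema}

\begin{exam}\label{winner}
We first apply the theorem to a family that is not presented as a forest. There are two coins $a$ and $b$, with outcomes $1$ (success) and $0$ (failure). We start with $a$, keep the coin after a success, and switch after a failure. We stop when the failures of $b$ outnumber all successes. This happens almost surely if both success probabilities are below $1/3$. Every history satisfies
\begin{align*}
n_{a0}=n_{b0}=n_{a1}+n_{b1}+1 .
\end{align*}
These two relations give (c), since $\dim\cR\le|\cV|$ always holds (Lemma \ref{basic}). Formulas (\ref{s}) and (\ref{m}) yield $Z=\phi_a\phi_b$, where
\begin{align*}
\phi_a=w_{a0}+w_{a1}\phi_a^2\phi_b,\qquad \phi_b=w_{b0}+w_{b1}\phi_a\phi_b^2 .
\end{align*}
Here, each type is a descendant of both types.
\end{exam}

The proof of Theorem \ref{main} has two main parts. First, we derive (\ref{balance}) from the leading exponents of the posterior under a strong penalty. Then, we show that the resulting rule generates the whole family. We begin with facts that do not require conjugacy.

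\begin{lemm}\label{basic}
In any product-form family, the following hold for $\theta\in U$.
\begin{itemize}
\item[(i)] Each $e\in\cE$ has $n_e>0$ for some $n\in\cS$.
\item[(ii)] $J_\theta$ is injective on $\cR$. In particular, $\dim\cR\le|\cV|$.
\item[(iii)] If $\theta'\in\overline\Theta$ and $(\theta')^n=\theta^n$ for all $n\in\cS$, then $\theta'=\theta$.
\end{itemize}
\end{lemm}

\textit{Proof:} If $e\in\cE_v$ never occurred, then moving a little probability from $e$ to an outcome of $v$ that does occur would increase $Z$ within $U$. This proves (i).

Let $y\in\cR$ be nonzero, and put $a_v(\epsilon)\coloneqq\sum_{e\in\cE_v}\theta_e\exp(\epsilon y_e)$. For small $|\epsilon|$, the point with coordinates $\theta_e\exp(\epsilon y_e)/a_v(\epsilon)$, $e\in\cE_v$, lies in $U$. Therefore,
\begin{align}
\mathbb{E}_\theta\Big[\prod_v a_v(\epsilon)^{-d_v}\Big]=\exp(-\epsilon\gamma(y)). \label{wald}
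\end{align}
If $J_\theta y=0$ and $\epsilon\neq0$, then Jensen's inequality gives $a_v(\epsilon)\ge1$ for all $v$, strictly for some $v$. The left-hand side of (\ref{wald}) is then below $1$ for both signs of $\epsilon$, which is impossible. This proves (ii).

In (iii), $\theta'$ is positive by (i). The vector $y=\log\theta'-\log\theta$ lies in $\cR$ and has $\gamma(y)=0$. Each $a_v$ is convex, with $a_v(0)=a_v(1)=1$. If $y\neq0$, one of them is strictly convex. The left-hand side of (\ref{wald}) then exceeds $1$ for small $\epsilon>0$, which is a contradiction. \hfill$\blacksquare$

Let $\Omega$ be the interior of $\{w>0\mid Z(w)<\infty\}$. If $w\in\Omega$ and $0<w'\le w$, then $w'\in\Omega$, so $\Omega$ is connected. On $\Omega$, we define the positive analytic functions
\begin{align}
Z_e(w)\coloneqq w_e\frac{\partial Z}{\partial w_e},\qquad
\hat\theta_e(w)\coloneqq\frac{Z_e(w)}{\sum_{e'\in\cE_v}Z_{e'}(w)},
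\end{align}
where $e\in\cE_v$. Their counterparts for leading exponents are as follows. For $\omega\ge0$ and $e\in\cE_v$, let
\begin{align}
&h(\omega)\coloneqq\min_{n\in\cS}\omega\cdot n,\qquad
h_e(\omega)\coloneqq\min_{n\in\cS,\,n_e>0}\omega\cdot n,\\
&(\Psi\omega)_e\coloneqq h_e(\omega)-\min_{e'\in\cE_v}h_{e'}(\omega).
\end{align}
Every subset of $\mathbb{N}^{\cE}$ has finitely many minimal elements (Dickson's lemma). Hence, $h$ and $h_e$ are minima of finitely many integer linear forms. Thus, $\Psi$ is Lipschitz and piecewise linear with integer coefficients. Moreover, $\Psi\omega\ge0$, and $\Psi\omega$ has a zero in each $\cE_v$. We write $\asymp$ when a ratio stays between two positive constants.

\begin{lemm}\label{key}
Suppose that $\dim\cR=|\cV|$.
\begin{itemize}
\item[(i)] The set $\Omega_0\coloneqq\{\theta\exp r\mid\theta\in U,\,r\in\cR\}$ is an open subset of $\Omega$.
\item[(ii)] If $\theta\in\Theta\cap\Omega$ and $Z=1$ near $\theta$ in $\Theta$, then $\hat\theta(\theta)=\theta$.
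\item[(iii)] The set $\hat\theta(\Omega)$ is open in $\Theta$, and $Z=1$ on it.
\item[(iv)] Let $\omega\ge0$ and $b,b'\in\Omega$. If $bt^\omega\le w(t)\le b't^\omega$ for $0<t\le1$, then $\hat\theta_e(w(t))\asymp t^{(\Psi\omega)_e}$.
\end{itemize}
Furthermore,
\begin{align}
\omega\cdot n=h(\omega)+\Psi\omega\cdot n,\qquad \omega\ge0,\ n\in\cS. \label{trop}
\end{align}
In particular, $\omega-\Psi\omega\in\cR$.
\end{lemm}

\textit{Proof:} By Lemma \ref{basic} (ii), $\mathbb{R}^{\cE}=\ker J_\theta\oplus\cR$ for $\theta\in U$. Hence, $(\theta,r)\mapsto\log\theta+r$ is a local diffeomorphism on $U\times\cR$, and (i) follows from (\ref{scaling}). Differentiating $Z=1$ along $\Theta$ shows that $Z_e(\theta)/\theta_e$ is constant on each $\cE_v$, which is (ii).

Each $Z_e$ also satisfies (\ref{scaling}), so $\hat\theta(\theta\exp r)=\theta$ for $\theta\in U$ and $r\in\cR$. Consequently,
\begin{align}
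\hat\theta(w)^n=w^n/Z(w),\qquad n\in\cS, \label{renorm}
\end{align}
holds on $\Omega_0$. By analyticity, it holds on $\Omega$. Summing over $\cT$ with the weights $c(\tau)$ gives $Z(\hat\theta(w))=1$. In addition, (\ref{renorm}) shows that $\log\hat\theta(w)$ equals $\log w$ modulo $\cR$. Thus, the derivative of $\hat\theta$ has rank at least $|\cE|-|\cV|=\dim\Theta$ everywhere, and $\hat\theta$ is an open map. This proves (iii).

In (iv), we have $Z_e(w(t))\le Z_e(b')t^{h_e(\omega)}$. A single minimizing term gives a lower bound of the same order, which proves (iv). Similarly, $Z(w(t))\asymp t^{h(\omega)}$. Comparing the exponents of $t$ in (\ref{renorm}) for $w=bt^\omega$ gives (\ref{trop}). \hfill$\blacksquare$

The rule (\ref{s}), (\ref{m}) is $s_v=h(1_v)$ and $m_{e,v}=(\Psi1_v)_e$. Therefore, (\ref{trop}) with $\omega=1_v$ says that all $n\in\cS$ satisfy (\ref{balance}). This does not yet prove (d), as the next example shows.

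\begin{exam}
Take the complete directed graph on three vertices, and let $\cE_v$ be the two arcs leaving $v$. Let $\cS$ consist of the indicator vectors of the three 2-cycles and one 3-cycle. This set satisfies (c), and it satisfies (\ref{balance}) for the rule (\ref{s}), (\ref{m}). However, $s=0$. Every node is the child of another node, and the rule generates only the empty forest.
\end{exam}

We have to show that no product-form family behaves in this way.

\begin{defi}
A nonempty set $W\subset\cV$ is \emph{closed} for a branching rule if it has the following three properties. First, $s_v=0$ and $m_{e,v}=0$ for all $v\in W$ and $e\notin\cE_W$. Second, $\sum_{v\in W}m_{e,v}=1$ for all $e\in\cE_W$. We then regard $e\in\cE_u$, $u\in W$, as an arc from $u$ to the unique $v\in W$ with $m_{e,v}=1$. Third, the directed multigraph $(W,\cE_W)$ is strongly connected.
\end{defi}

\begin{lemm}\label{noclosed}
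If a product-form family has $\dim\cR=|\cV|$, then the rule (\ref{s}), (\ref{m}) has no closed set.
\end{lemm}

Lemma \ref{noclosed} is proved in Appendix \ref{app-closed}. We can now prove Theorem \ref{main}.

\textit{Proof:} Clearly, (a) implies (b).

\emph{(b) implies (c).} Fix $v$. Take $t_i\uparrow1$ as in Condition \ref{weak}, and let $\theta^i$ be the corresponding posterior parameters. The normalizing constants tend to $1$, so $(\theta^i)^n\to\theta^n$ for all $n\in\cS$. By Lemma \ref{basic} (iii) and the compactness of $\overline\Theta$, the vectors $y^i\coloneqq\log\theta^i-\log\theta$ tend to $0$. They satisfy
\begin{align*}
y^i-(\log t_i)1_v\in\cR,\qquad J_\theta y^i=O(\|y^i\|^2).
\end{align*}
Divide $(y^i,\log t_i)$ by its norm and take a limit point $(y,\kappa)\neq0$. Then, $y-\kappa1_v\in\cR$ and $J_\theta y=0$. By Lemma \ref{basic} (ii), $\kappa\neq0$. Hence, $J_\theta\cR$ contains the $v$-th unit vector. This holds for every $v$, and (c) follows.

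\emph{(c) implies (d).} We use the rule (\ref{s}), (\ref{m}). The vectors $r^v\coloneqq1_v-\Psi1_v$ lie in $\cR$ and have $\gamma(r^v)=s_v$. Fix $\theta\in U$, and put $Q=Q(\theta)$ and $\pi_v\coloneqq\mathbb{E}_\theta[d_v]$. By Lemma \ref{key} (i) and (ii), $0<\pi_u<\infty$ and $\mathbb{E}_\theta[n_e]=\theta_e\pi_u$ for $e\in\cE_u$. The expectation of (\ref{balance}) is therefore
\begin{align}
\pi=s+Q\pi. \label{mean}
\end{align}

Suppose that the spectral radius of $Q$ is at least $1$. By the Perron--Frobenius theorem, some irreducible principal submatrix, indexed by a set $W$, has a positive left eigenvector $(\lambda_v)_{v\in W}$ with eigenvalue $\mu\ge1$. From (\ref{mean}),
\begin{align*}
(1-\mu)\sum_{v\in W}\lambda_v\pi_v=\sum_{v\in W}\lambda_v\Big(s_v+\sum_{u\notin W}Q_{vu}\pi_u\Big).
\end{align*}
Both sides must vanish. Thus, $\mu=1$, and $W$ has the first property of a closed set. It follows that $r=\sum_{v\in W}\lambda_vr^v$ has $J_\theta r=0$. By Lemma \ref{basic} (ii), $r=0$, that is,
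\begin{align*}
\lambda_u=\sum_{v\in W}m_{e,v}\lambda_v,\qquad u\in W,\ e\in\cE_u.
\end{align*}
Let $u$ minimize $\lambda$. Since $m_{e,v}\in\mathbb{N}$, each $e\in\cE_u$ has exactly one child with a type in $W$, and this type also minimizes $\lambda$. By irreducibility, every type in $W$ minimizes $\lambda$. Hence, $W$ is closed, contrary to Lemma \ref{noclosed}.

The spectral radius of $Q$ is thus less than $1$. The Galton--Watson process has finite expected total size, so $\tilde Z\coloneqq\prod_v\phi_v^{s_v}$ equals $1$ on $U$. Moreover, $J_\theta r^v$ is the $v$-th row of the invertible matrix $I-Q$, so the $r^v$ form a basis of $\cR$. All forests satisfy (\ref{balance}), and therefore $\tilde Z$ satisfies (\ref{scaling}) with the same $\gamma$. Hence, $\tilde Z=Z<\infty$ on the open set $\Omega_0$, and the two power series coincide.

\emph{(d) implies (a).} Let $w=g\theta>0$ satisfy $Z(w)<\infty$. Each type $v$ occurs at a node of some forest, and the subtree at that node can be replaced by any tree with root type $v$. Hence, $0<\phi_v(w)<\infty$. By (\ref{phi}),
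\begin{align}
\theta'_e\coloneqq\frac{w_e\prod_v\phi_v(w)^{m_{e,v}}}{\phi_u(w)},\qquad e\in\cE_u, \label{update}
\end{align}
defines a point of $\Theta$. By (\ref{balance}), $(\theta')^n=w^n/Z(w)$ for all $n\in\cS$, as required. \hfill$\blacksquare$

\begin{rema}
The last implication is the known one; it is the telescoping argument of \cite{Chi,AMP} and \cite[Theorem 7]{NSKM}. Passing to leading exponents is the usual tropicalization of a statistical model (see, e.g., \cite{PS}). Minimal numbers of occurrences, as in (\ref{s}) and (\ref{m}), were used for finite balanced trees in \cite[Section 3]{GMN}.
\end{rema}

\section{Properties of conjugate families}\label{sec-prop}
This section collects consequences of Theorem \ref{main}. They are proved in Appendix \ref{app-prop}.

\subsection{Posterior and expectation}
The recursive functions of \cite[Theorems 4, 5, and 7]{NSKM} exist for every conjugate family.

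\begin{coro}\label{recursions}
Assume Condition \ref{weak}, use the rule (\ref{s}), (\ref{m}), and let $\theta\in U$. If $g>0$ and $Z(g\theta)<\infty$, then $\phi(g\theta)$ is the limit of the iteration of (\ref{phi}) from $0$, the marginal likelihood is $\prod_v\phi_v(g\theta)^{s_v}$, and the posterior parameter is (\ref{update}). For $f\in\mathbb{R}^{\cE}$, we have $\mathbb{E}_\theta[f\cdot n]=\sum_vs_v\xi_v$, where $\xi$ is the unique solution of
\begin{align}
\xi_u=\sum_{e\in\cE_u}\theta_e\Big(f_e+\sum_v m_{e,v}\xi_v\Big),\qquad u\in\cV. \label{xi}
\end{align}
\end{coro}

\subsection{Parameter sharing on a base tree}
Consider (\ref{source}) on the finite full subtrees of a base tree of depth $d_\mathrm{max}\le\infty$. Assign finitely many types to the inner nodes of the base tree, and let nodes of the same type share their parameter. If $d_\mathrm{max}=\infty$, we take all parameters below $1/k$, so that the random tree is finite.

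\begin{coro}\label{sharing}
This family satisfies Condition \ref{weak} if and only if any two nodes of the same type have the same number of children of each type.
\end{coro}

\begin{exam}
Suppose that all inner nodes share one parameter, as in \cite{BCT}. For $2\le d_\mathrm{max}<\infty$, the family is not closed even under the penalty of Condition \ref{weak}. For $d_\mathrm{max}=\infty$, it satisfies Condition \ref{full}.
\end{exam}

\subsection{General distributions at the nodes}
For sequential procedures, the categorical variables can be replaced by variables from arbitrary exponential families. The conclusion then holds path by path.

For each type $v$, let $\nu_v$ be a probability distribution on a measurable space $\mathcal{X}_v$. Let $\cF_v$ be a finite-dimensional space of functions on $\mathcal{X}_v$, modulo null sets, that contains the constants. We assume that $\psi_v(f)\coloneqq\log\int\exp(f)\,d\nu_v$ is finite near $f=0$. We regard $\cF\coloneqq\bigoplus_v\cF_v$ as a space of functions on the disjoint union of the $\mathcal{X}_v$, and $1_v$ now denotes the indicator of $\mathcal{X}_v$. Let $\cF^0$ consist of the $f\in\cF$ with mean zero under every $\nu_v$.

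For small $f\in\cF^0$, each type $v$ has an independent stream of i.i.d.\ entries with distribution $\exp(f-\psi_v(f))\nu_v$. A \emph{plan} repeatedly reads the next entry of some stream, or stops. Its decisions may depend on the past and on independent randomization, but not on $f$. We assume that it reads each stream with positive probability, and that it stops almost surely for all $f$ in an open neighborhood $B$ of $0$ in $\cF^0$.

Let $P_f$ be the distribution of the history. Let $\Sigma g$ denote the sum of a function $g$ over the entries that have been read. In this subsection, $\cR$ is the space of $g\in\cF$ for which the final value of $\Sigma g$ is almost surely constant.

Given $s\in\mathbb{N}^{\cV}$ and $\mathbb{N}$-valued functions $m_v$, the \emph{branching plan} reads from the first stream $v$ with $\Sigma1_v<s_v+\Sigma m_v$, and it stops when there is none. It explores a forest in which a node with entry $x$ has $m_v(x)$ children of type $v$.

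\begin{theo}\label{plans}
For a plan as above, the following are equivalent.
\begin{itemize}
\item[(a)] For every $g\in\cF$ near $0$, the measure $\exp(\Sigma g)P_0$ is proportional to $P_f$ for some $f\in B$.
\item[(b)] $\dim\cR=|\cV|$, i.e., $(P_f)_{f\in B}$ is a non-curved exponential family.
\item[(c)] There are $s\in\mathbb{N}^{\cV}$ and $\mathbb{N}$-valued functions $m_v\in\cF$ such that, almost surely, the plan reads exactly the same entries as the branching plan.
\end{itemize}
\end{theo}

\begin{exam}
For normal or gamma populations, an integer-valued function in $\cF_v$ is constant. Hence, only plans with fixed sample sizes are non-curved, however the allocation is adapted. For Poisson populations, an entry $x$ must have $a+bx$ children of each type, where $a,b\in\mathbb{N}$ depend on the two types.
\end{exam}

\subsection{Families with one missing relation}
The computational consequences of Theorem \ref{main} can fail as soon as $\dim\cR$ drops by one. Let $F$ be a monotone 2-CNF formula in $j$ variables. Toss $j$ different coins, and toss one further coin if and only if their outcomes satisfy $F$.

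\begin{prop}\label{hard}
These product-form families have $\dim\cR\ge|\cV|-1$, and calculating their marginal likelihoods from $F$ is \#P-hard.
\end{prop}

\section{Discussion}\label{sec-disc}
Theorem \ref{main} determines how far the construction of \cite{NSKM} can be extended while keeping both of its properties. We may use more than two outcomes at a node, share parameters, and allow recursion. Any other dependence between branches either destroys conjugacy or is equivalent to a branching rule, as in Example \ref{winner}. Statement (c) decides between these cases by linear algebra. In particular, $|\cE|-|\cV|+2$ objects with affinely independent count vectors prove that a proposed prior is not conjugate.

Theorem \ref{plans} also bears on the comparison between locally and globally normalized log-linear models \cite{CRF,SJ}. Among the procedures in its setting, the two normalizations describe the same distributions near a given one exactly for branching processes whose offspring numbers are linear combinations of the local features.

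Both theorems concern closure with the same set of parameters. A non-conjugate family may be contained in a conjugate one with more types. Priors that need a normalizing constant, such as the spanning-tree priors of \cite{MJ}, are outside Definition \ref{def-family} and may be tractable for other reasons.

\section{Future work}\label{sec-future}
Our proof uses the finiteness of $\cV$ in the dimension count, in Dickson's lemma, and in the Perron--Frobenius theorem. We do not know whether the characterization holds for infinitely many types. Theorem \ref{plans} is restricted to discrete time; for streams that are L\'evy processes, continuous-state branching is the natural candidate. It also remains to find the smallest number of types in a conjugate family that contains a given one.

\section{Conclusion}\label{sec-conc}
We showed that a normalized product-form family is conjugate if and only if its counts are those of a multitype branching process, with no bound on depth and no assumed order of generation. The branching rule is determined explicitly by the possible count vectors. This gives a converse to the conjugacy theorems for full rooted trees and for probabilistic context-free grammars, and it classifies the non-curved sampling plans for finitely many exponential families.

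\appendices

\section{Proof of Lemma \ref{noclosed}}\label{app-closed}

\subsection{Behavior near the vertices of $\overline\Theta$}
A \emph{selection} is a set $\sigma\subset\cE$ that contains exactly one outcome of each type. Thus, $\chi_\sigma$ is a vertex of $\overline\Theta$. We call $\sigma$ \emph{regular} if there is a nonempty open set $O\subset(0,\infty)^{\cE}$ on which $\Psi$ is linear and $\Psi\omega$ vanishes on $\sigma$.

\begin{lemm}\label{regular}
Suppose that $\dim\cR=|\cV|$. For every $\omega\ge0$, the vector $\Psi\omega$ vanishes on some regular selection. Every regular selection $\sigma$ has the following properties.
\begin{itemize}
\item[(i)] The restriction $\cR\to\mathbb{R}^\sigma$ is bijective, and its inverse maps integer vectors to integer vectors.
\item[(ii)] There is $w^*\in\Omega$, equal to $2$ on $\sigma$, such that $Z=1$ on $N_\sigma\coloneqq\{\theta\in\overline\Theta\mid\theta<w^*\}$.
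\item[(iii)] If $\omega\ge0$ vanishes on $\sigma$, then $\Psi\omega=\omega$.
\end{itemize}
\end{lemm}

\textit{Proof:} The open balls on which $\Psi$ is linear have a dense union in the nonnegative orthant. On such a ball, the product of linear forms $\prod_{e\in\cE_v}(\Psi\omega)_e$ vanishes identically, so one of its factors does. This gives a regular selection for every ball. The first assertion follows by continuity, since there are finitely many selections.

(i) Let $A$ be the integer matrix that agrees with $\Psi$ on $O$. By (\ref{trop}) and linearity, for every $\omega\in\mathbb{R}^{\cE}$, the vector $\omega-A\omega$ lies in $\cR$ and agrees with $\omega$ on $\sigma$. Since $\dim\cR=|\sigma|$, this proves (i). It also follows that $A$ fixes every vector that vanishes on $\sigma$. Hence, for $e\notin\sigma$, the linear form $(A\omega)_e$ is nonzero. It is nonnegative on the open set $O$, so it is positive there.

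(ii) Fix $\theta^0\in U$. By (i), some $r\in\cR$ makes $w^*=\theta^0\exp r\in\Omega$ equal to $2$ on $\sigma$. The series $Z$ is analytic on the box $\{w\mid|w_e|<w^*_e\text{ for all }e\}$, which contains $\chi_\sigma$. For $\omega\in O$, Lemma \ref{key} (iv) shows that $\hat\theta(\theta^0t^\omega)\to\chi_\sigma$ as $t\to0$. By Lemma \ref{key} (iii), $Z=1$ on a nonempty open part of the intersection of the box with the affine hull of $\Theta$. This intersection is convex, so $Z=1$ on all of it.

(iii) Let $\epsilon>0$ be smaller than $1/(2|\cE|)$ and all $w^*_e$. For $0<t\le1$, define $\theta(t)\in\Theta$ by $\theta_e(t)=\epsilon t^{\omega_e}$ for $e\notin\sigma$. Then, $\theta(t)\in N_\sigma\cap\Omega$ and $\epsilon t^\omega\le\theta(t)\le w^*t^\omega$. By Lemma \ref{key} (ii) and (iv),
\begin{align*}
t^{\omega_e}\asymp\theta_e(t)=\hat\theta_e(\theta(t))\asymp t^{(\Psi\omega)_e}
\end{align*}
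for every $e$. Therefore, $\Psi\omega=\omega$. \hfill$\blacksquare$

\subsection{Exclusion of a closed set}
Suppose that $W$ is closed. A cycle will mean a simple directed cycle in $(W,\cE_W)$, loops included. For a vector $y$ and a cycle $C$, let $y(C)\coloneqq\sum_{e\in C}y_e$.

By (\ref{balance}), the restriction of each $n\in\cS$ to $\cE_W$ is a circulation. Therefore, $\cR$ contains every \emph{gradient}, by which we mean a vector that equals $q_v-q_u$ on each arc from $u$ to $v$, for some $q\in\mathbb{R}^W$, and vanishes outside $\cE_W$. The gradients form a space of dimension $|W|-1$, and they sum to zero along closed walks.

A selection contains one arc leaving each vertex of $W$. For a regular selection $\sigma$, these arcs form a single connected component. Otherwise, the indicator of a component would give a nonzero gradient that vanishes on $\sigma$, contrary to Lemma \ref{regular} (i). Thus, $\sigma$ contains exactly one cycle $C_\sigma$, and its arcs lead from every vertex of $W$ to $C_\sigma$.

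For each $v\in W$, the vector $\Psi1_v=(m_{e,v})_e$ vanishes on some regular $\sigma$. This $\sigma$ has no arc entering $v$, so $C_\sigma$ avoids $v$. We obtain a contradiction by showing that all the cycles $C_\sigma$ have a common vertex.

Let $\rho\coloneqq1_W-\Psi1_W\in\cR$, and let $\sigma_0$ be a regular selection on which $\Psi1_W$ vanishes. We call a cycle $C$ \emph{positive} if $\rho(C)>0$.

\emph{Step 1: If $\sigma$ is regular and $n\in\cS$ has $d_W(n)>0$, then some $n'\in\cS$ with $d_W(n')>0$ is supported on $\sigma\cup(\operatorname{supp}n\setminus\cE_W)$.}

Let $Y$ be the sum of the terms of $Z$ with $d_W>0$. The other terms do not involve the coordinates in $\cE_W$, and $Z=1$ on $N_\sigma$. Hence, on $N_\sigma$, the value of $Y$ does not depend on these coordinates. Choose $\theta\in N_\sigma$ with support $\sigma\cup\operatorname{supp}n$, so that $Y(\theta)>0$. Replace its coordinates in $\cE_W$ by those of $\chi_\sigma$. The new point lies in $N_\sigma$, and $Y$ is still positive there. A positive term provides $n'$.

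\emph{Step 2: $C_\sigma$ is positive for every regular $\sigma$.}

By (\ref{trop}) with $\omega=1_W$, each $n\in\cS$ satisfies
\begin{align}
\sum_{e\in\cE_W}\rho_en_e=h(1_W)+\sum_{e\notin\cE_W}(\Psi1_W)_en_e\ge0. \label{rho}
\end{align}
Suppose that this is zero and $d_W(n)>0$. Then, $h(1_W)=0$, and $\Psi1_W$ vanishes on $\operatorname{supp}n\setminus\cE_W$. Step 1 for $\sigma_0$ gives $n'\in\cS$ with $d_W(n')>0$ and $\Psi1_W\cdot n'=0$, which contradicts (\ref{trop}). Hence, (\ref{rho}) is positive whenever $d_W(n)>0$.

By Step 1 for $\sigma$, the restriction of some $n\in\cS$ to $\cE_W$ is a nonzero circulation supported on $\sigma$. It is a positive multiple of $\chi_{C_\sigma}$, so $\rho(C_\sigma)>0$.

For the next step, let $L$ exceed the Lipschitz constant of $\Psi$ for the maximum norm. For $y\in[0,1]^{\cE_W}$, let $\omega^y$ equal $y$ on $\cE_W$, $0$ on $\sigma_0\setminus\cE_W$, and $L$ elsewhere. Let $\cR_0$ consist of the vectors in $\cR$ that vanish on $\sigma_0\setminus\cE_W$. By Lemma \ref{regular} (i), $\dim\cR_0=|W|$. This space contains the gradients and $\rho$, and $\rho$ is not a gradient by Step 2. Hence, they span $\cR_0$.

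\emph{Step 3: Suppose that $y$ vanishes on a positive cycle $C$. Then, $\omega^y-\Psi\omega^y$ is a gradient. Moreover, every regular $\sigma$ on which $\Psi\omega^y$ vanishes agrees with $\sigma_0$ outside $\cE_W$ and has $y(C_\sigma)=0$.}

By Lemma \ref{regular} (iii), $\Psi\omega^0=\omega^0$. By the choice of $L$, the vector $\Psi\omega^y$ is positive outside $\cE_W\cup\sigma_0$. Hence, $\sigma$ agrees with $\sigma_0$ outside $\cE_W$, and $\omega^y-\Psi\omega^y\in\cR_0$. Write this difference as $\kappa\rho$ plus a gradient. Summing over $C$ and over $C_\sigma$, we have
\begin{align*}
\kappa\rho(C)=-(\Psi\omega^y)(C)\le0,\qquad \kappa\rho(C_\sigma)=y(C_\sigma)\ge0 .
\end{align*}
Both cycles are positive, so $\kappa=0$ and $y(C_\sigma)=0$.

\emph{Step 4: There is an integer vector $r$ with $r(C)=1$ for all positive cycles and $r(C)\le0$ for all other cycles.}

Let $C$ be positive. Step 3 with $y=1-\chi_C$ gives a regular $\sigma$ that agrees with $\sigma_0$ outside $\cE_W$ and has $C_\sigma=C$. By Lemma \ref{regular} (i), some integer vector $r\in\cR$ equals $1$ on one arc of $C$ and $0$ on the rest of $\sigma$. Then, $r\in\cR_0$ and $r(C)=1$. Therefore, every cycle $C'$ satisfies
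\begin{align*}
r(C')=\rho(C')/\rho(C)\in\mathbb{Z}.
\end{align*}
If $C'$ is positive, the same argument shows that the reciprocal of this ratio is also an integer, so the ratio is $1$. If $C'$ is not positive, the ratio is at most $0$.

\emph{Step 5: Any two positive cycles have a common vertex.}

Suppose that $C$ and $C'$ are positive and vertex-disjoint, and put $y=1-\chi_C-\chi_{C'}$. For $0<\epsilon\le1$, the vector $y+\epsilon\chi_{C'}$ vanishes exactly on $C$. By Step 3, $\Psi\omega^{y+\epsilon\chi_{C'}}$ vanishes on a regular selection whose cycle is $C$. Letting $\epsilon\to0$ along a sequence with the same selection, we find that $\Psi\omega^y$ vanishes on a regular $\sigma$ with $C_\sigma=C$. Similarly, it vanishes on a regular $\sigma'$ with $C_{\sigma'}=C'$.

The arcs of $\sigma$ lead to $C$, and those of $\sigma'$ lead to $C'$. Thus, $\sigma\cup\sigma'$ contains a closed walk that meets both cycles. The sum of $\Psi\omega^y$ along this walk is zero, and by Step 3 it equals the sum of $y$. However, the walk uses an arc outside $C\cup C'$, so the sum of $y$ is positive. This is a contradiction.

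\emph{Step 6: All positive cycles have a common vertex.}

We use Egerv\'ary's theorem in the following form (see, e.g., \cite[Chs.~17 and 18]{Schrijver}). Suppose that a finite bipartite multigraph with integer edge weights has a perfect matching. Then, one can assign integers to its vertices so that each edge weight is at most the sum of the integers at its ends, and the total of the integers equals the maximum weight of a perfect matching.

Take two copies of $W$. For each arc $e$ from $u$ to $v$, join the left copy of $u$ to the right copy of $v$ with weight $r_e$. In addition, join the two copies of each vertex with weight $0$. Perfect matchings correspond to families of vertex-disjoint cycles. By Steps 2, 4, and 5, the maximum weight is $1$.

Let $a_v$ and $b_v$ be the integers at the left and right copies of $v$. Then, $a_v+b_v\ge0$ and $\sum_v(a_v+b_v)=1$. Hence, $a_v+b_v=0$ for all $v$ except one vertex $v^*$. Every positive cycle $C$ satisfies
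\begin{align*}
1=r(C)\le\sum_{v\text{ on }C}(a_v+b_v),
\end{align*}
so it passes through $v^*$. By Step 2, every $C_\sigma$ passes through $v^*$. This is the required contradiction. \hfill$\blacksquare$

\section{Proofs for Section \ref{sec-prop}}\label{app-prop}

\subsection{Proof of Corollary \ref{recursions}}
The $j$-th iterate of (\ref{phi}) from $0$ is the sum over the trees of height less than $j$, so it increases to $\phi$. The marginal likelihood is $Z(g\theta)$, and the posterior was obtained in (\ref{update}). Equation (\ref{xi}) reads $\xi=J_\theta f+Q^\top\xi$, and $I-Q$ is invertible. By (\ref{mean}),
\begin{align*}
\mathbb{E}_\theta[f\cdot n]=(J_\theta f)\cdot(I-Q)^{-1}s=\xi\cdot s .
\end{align*}
\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{sharing}}
If the numbers of children depend only on the type, then they define a branching rule whose forests correspond to the subtrees. Hence, Theorem \ref{main} (d) holds.

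Conversely, assume Condition \ref{weak}. Pruning a subtree at a node of type $u$ makes the outcome $(u,0)$ occur and increases no $d_v$. Thus, (\ref{m}) gives $m_{(u,0),v}=0$. Take two subtrees that differ only by the expansion of one node of type $u$, and subtract their equations (\ref{balance}). It follows that this node has exactly $m_{(u,1),v}$ children of type $v$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{plans}}
For $f\in B$ and $r\in\cR$, put
\begin{align*}
\Lambda(f,r)\coloneqq f-\sum_v\psi_v(f)1_v+r\in\cF .
\end{align*}
The plan stops almost surely, so $dP_f/dP_0=\exp(\Sigma\Lambda(f,0))$. Suppose that $y\in\cF^0\cap\cR$ is nonzero, and let $\gamma(y)$ be the constant value of $\Sigma y$. Integrating the density for $f=\epsilon y$ gives (\ref{wald}) with $a_v(\epsilon)=\exp\psi_v(\epsilon y)$, and Jensen's inequality gives the same contradiction. Hence, $\cF^0\cap\cR=\{0\}$ and $\dim\cR\le|\cV|$.

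Statement (a) says that the image of the smooth map $\Lambda$ contains a neighborhood of $0$. If $\dim\cR<|\cV|$, this image has measure zero. If $\dim\cR=|\cV|$, the derivative $(f,r)\mapsto f+r$ at $0$ is invertible. Thus, (a) and (b) are equivalent.

Under (c), the functions $1_v-m_v$ lie in $\cR$. Suppose that $\sum_v\lambda_v(1_v-m_v)=0$. Then, almost surely, the value of $\lambda$ at each node of the finite forest is the sum of its values at the children. By induction from the leaves, all these values are zero. Every type occurs with positive probability, so $\lambda=0$. This proves (b).

It remains to deduce (c) from (a) and (b). We reduce the problem to finite sets of outcomes. Let $N$ be the total number of entries read. By (a) with a small constant function $g=2\epsilon>0$,
\begin{align}
\mathbb{E}_0[\exp(2\epsilon N)]<\infty. \label{moment}
\end{align}

Fix a basis of $\cR$, and let $\mathbf{r}(x)\in\mathbb{R}^{|\cV|}$ list its values at an entry $x$. The final value of $\Sigma\mathbf{r}$ is almost surely a constant $z$. Call an entry of stream $v$ \emph{diffuse} if $\mathbf{r}(x)$ is not an atom of the distribution of $\mathbf{r}$ under $\nu_v$. Let $\Gamma$ be the countable additive group generated by the atoms of all the streams. If any diffuse entry is read, then the partial sum of $\mathbf{r}$ just after the last such entry lies in $z+\Gamma$. However, for each $j$, given the past, the probability that the $j$-th entry read is diffuse and brings the partial sum into this countable set is zero. Hence, almost surely no diffuse entry is read. Every stream is read with positive probability, so $\mathbf{r}$ is purely atomic under every $\nu_v$.

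Define the outcome of an entry $x$ of stream $v$ to be $(v,\mathbf{r}(x))$. The outcomes of positive probability form a countable set $\cE$; let $\nu(e)$ be these probabilities. Every element of $\cR$ is a function of the outcome. We regard the plan as reading only the outcomes and generating each full entry from its conditional distribution under $\nu_v$, as part of its own randomization. With outcome probabilities $\theta$, a completed history $\tau$ of outcomes has probability $c(\tau)\theta^{n(\tau)}$, where $c$ does not depend on $\theta$. We keep the histories with $c(\tau)>0$. They have positive probability under $P_0$, so they satisfy all the relations given by $\cR$.

Take finite sets $\cE^K$ that increase to $\cE$. Let $U^K$ be the open set of parameters on $\cE^K$ with $\theta_e<\exp(\epsilon)\nu(e)$ for all $e$. For all $K$ from some $K_0$ on, $U^K$ is nonempty, every type occurs in a history with outcomes in $\cE^K$, and the restriction of $\cR$ to $\cE^K$ is injective. For $\theta\in U^K$, (\ref{moment}) gives
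\begin{align*}
\mathrm{Pr}_\theta\{N>j\}\le\exp(\epsilon j)P_0\{N>j\}\to0 .
\end{align*}
Thus, the histories with outcomes in $\cE^K$ form a product-form family. Its space of relations contains the restriction of $\cR$, and equals it by Lemma \ref{basic} (ii). Theorem \ref{main} provides a rule $(s^K,m^K)$.

The minima in (\ref{s}) and (\ref{m}) are nonnegative integers that do not increase with $K$. Hence, $s^K$ and each $m^K_{e,v}$ are eventually constant. There is an element of $\cR$ that agrees with $1_v-(m^K_{e,v})_e$ on $\cE^K$. It is determined by its values on $\cE^{K_0}$, so it is eventually independent of $K$. We call it $1_v-m_v$. Then, $m_v\in\cF$ is $\mathbb{N}$-valued. Let $s$ be the final value of $s^K$.

For large $K$ and $\theta\in U^K$, run the given plan and the branching plan on the same streams. Suppose that the former reads $d_v^*$ entries of stream $v$. We use the minimality argument familiar from the coding of multitype forests \cite{CL}. As long as the branching plan has read at most $d_u^*$ entries of each stream $u$, its value of $s_v+\Sigma m_v$ is at most $d_v^*$, by (\ref{balance}) and $m_v\ge0$. Therefore, it never reads more than $d_v^*$ entries of stream $v$. Both plans have the finite expected sample sizes $(I-Q(\theta))^{-1}s$, so they read the same entries almost surely.

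Whether the branching plan reads exactly the entries of a history $\tau$ depends only on $\tau$. Every $\tau$ has positive probability under $\theta\in U^K$ for large $K$. Hence, this holds for every $\tau$, which proves (c). \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{hard}}
The procedure always stops, and the last coin can occur because $F$ is monotone. There are $j+1$ types, and $1_v\in\cR$ for each of the first $j$. Take fair coins. Let $g=1/2$ on the outcomes of the last coin and $g=1$ elsewhere. The marginal likelihood is $1-2^{-j-1}\#F$, where $\#F$ is the number of satisfying assignments. Calculating $\#F$ for monotone 2-CNF formulas is \#P-complete \cite{Valiant}. \hfill$\blacksquare$

\end{document}
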